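# Verifying Demand with a Shrinking Stock: Optimal Revenue and the Cost of Disclosure in Regular Knapsack Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic knapsack market of Jung, Song, Lee and Yoon, buyers have private values and demands, and the seller can fine a buyer who receives more than he needs. This test uses the good itself, so it weakens as the stock runs down. We ask how much revenue it can support. We assume independent arrivals, continuous positive type densities and their regularity condition, and we allow randomization and arbitrarily large fines.

When the remaining stock is public, the supremum of revenue solves a Bellman equation that pools all demands above the current stock. It can be strictly below the revenue claimed by Jung et al., whose mechanism is not incentive compatible in general. When the stock is secret, only demands above the initial stock are pooled.

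Disclosing the stock costs at most half of the revenue, which is tight even in stationary markets. If the initial stock is an integer number $k$ of maximal orders and distributions may vary over time, the worst-case loss lies between $1/(2k+1)$ and $1/(2k)$. A random addition to the stock offsets disclosure in all such markets if and only if it stochastically dominates a uniformly distributed fraction of one maximal order.

## Introduction

A provider of computing or rental capacity may wish to give lower unit prices to customers with larger needs. Small customers then have a reason to inflate their orders. One remedy is to watch whether the delivered capacity is used and to impose a fine if it is not.

Jung, Song, Lee and Yoon (2024) build this remedy into the dynamic stochastic knapsack problem. A buyer of type $(v,q)$ values $a$ units at $v\min\{q,a\}$. The remaining stock is public, and after delivery the seller sees whether $a>q$. Their Theorem 6 states that, under a regularity condition, a suitable penalty implements the allocation that would be optimal if demands were observable.

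However, a seller with $s$ units left cannot expose any buyer whose demand is at least $s$, and the buyers know this. Take the distribution in their experiments, where the virtual valuation is $v-1/q$. Suppose that one unit remains in the last period and that a lone buyer has $q=1$ and $v>1$. He pays $1$ if he is truthful. If he reports a demand of $2$, he receives the same unit, pays $1/2$, and is not fined. Their proof divides by the probability that the reported order is filled completely, which is zero here.

The stock is therefore both the good for sale and the instrument that measures demand. This raises two questions. What is the optimal revenue when each sale weakens later verification? How much does the seller lose by letting buyers see the stock?

Under the assumptions stated in the abstract, we give the following answers.

- **Optimal revenue.** We determine the supremum of revenue for a public stock and for a secret stock, and give explicit mechanisms that approach it (Theorem 1). In stationary markets with virtual valuations strictly increasing in demand, the previously claimed revenue is out of reach whenever a period can start with less than one maximal order (Theorem 2).
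- **The cost of disclosure.** A public stock always retains half of the secret-stock revenue. It retains a fraction $1-1/(2k)$ if it initially covers $k\ge2$ maximal orders (Theorem 3). The first bound is tight in stationary markets. The second has the right order in stationary markets, and the right leading constant when distributions vary over time (Theorem 4).
- **Exact compensation.** For an initial stock of at least one maximal order, we characterize the random additions that offset disclosure in every market, stationary or not (Theorem 5). A deterministic addition must be a full maximal order, whereas a random one needs half an order on average.

## Related Works

### Dynamic Stochastic Knapsack Problem

The non-strategic problem goes back to Papastavrou, Rajagopalan and Kleywegt (1996). Our comparison of revenues borrows two ideas from online packing. The factor of two is related to the coin flip between a greedy knapsack and one reserved for what greedy cannot fit (Han, Kawase and Makino 2015). Controlling the entire distribution of the remaining capacity is the method of Alaei (2014) and of Jiang, Ma and Zhang (2022), who compare online policies with an ex-ante relaxation. We compare two online optima. A request may be served in part, but its size can be checked only if all of it fits.

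### Optimal Mechanism with Verification

We use the virtual valuations and ironing of Myerson (1981). Malakhov and Vohra (2009) solve a static problem with the same utility and regularity condition, assuming that demand cannot be overstated. Devanur, Haghpanah and Psomas (2017) drop that assumption for one buyer with unlimited supply and no verification.

General models of verification include Green and Laffont (1986) and Ball and Kattwinkel (2025). Rare checks backed by large fines are classical (Becker 1968). Our audit is the analogue for quantities of the random collection of a reported budget in Bhattacharya et al. (2010).

### Dynamic Mechanism

The closest work is Jung et al. (2024), from which we take the model. Dizdar, Gershkov and Moldovanu (2011) study all-or-nothing requests without verification. Salamat, Sinclair and Iravani (2026) allocate a divisible resource without money to agents who dislike excess. Taori (2026) studies sequential assignment with a limited capacity to verify. We know of no earlier solution of the revenue problem in which the unsold good determines which claims can be tested.

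## Framework

The seller starts with $\bar Q>0$ divisible units and has discount factor $\delta\in(0,1]$. In period $t\in\{1,\dots,T\}$, a number $n^t\in\{1,\dots,N\}$ of buyers is drawn from $g_t$. Their types $\theta_i=(v_i,q_i)$ are drawn from a continuous positive density $f_t$ on $[0,\bar v]\times[0,\bar q]$. All draws are independent, and each buyer stays for one period. The market is *stationary* if $(g_t,f_t)$ does not depend on $t$.

We write $\theta^t$ for the profile in period $t$, $s^t$ for the stock at its start, and $x\wedge y=\min\{x,y\}$. The feasible allocations are
$$\mathcal A(\theta^t,s)=\Big\{a:\ 0\le a_i\le q_i,\ \sum_i a_i\le s\Big\}.$$

**Assumption 1 (Regularity).** *The virtual valuation $\phi_t(v,q)=v-\frac{1-F_t(v\mid q)}{f_t(v\mid q)}$ is non-decreasing in both arguments.*

Throughout, a *market* satisfies all of the conditions above.

**Definition 1 (Mechanism).** *Given reports $\hat\theta^t$, a mechanism chooses $a\in\mathcal A(\hat\theta^t,s^t)$, payments $p_i$ and penalties $\rho_i\ge0$. These are bounded measurable functions of the reports, the history and the seller's private random draws. Buyer $i$ obtains*
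$$v_i(q_i\wedge a_i)-p_i-\rho_i\mathbf 1\{a_i>q_i\}.$$

The last term is the verification technology of Jung et al. A truthful buyer never pays it.

**Definition 2 (Public and Secret Stock).** *Every buyer knows the market, the mechanism, his index $(i,t)$ and his type. With a public stock he also sees $s^t$. With a secret stock he sees nothing else.*

We impose two constraints, in expectation given what the buyer knows and given that the others are truthful.

- **Incentive compatibility (IC):** the true type is an optimal report.
- **Individual rationality (IR):** the true report yields non-negative utility.

Let $\mathrm{Pub}(\bar Q)$ and $\mathrm{Sec}(\bar Q)$ be the suprema of expected discounted revenue in the two regimes. Averaging the constraints over $s^t$ gives $\mathrm{Pub}\le\mathrm{Sec}$. Also, $\mathrm{Pub}$ is non-decreasing, because the seller can set aside a known amount. We do not claim that the suprema are attained.

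## Optimal Mechanism

We first replace the virtual valuation by a score that uses only testable information. Period subscripts are dropped where possible. A ♣ signals that the proof is in the Appendix.

For $z\in[0,\bar q]$, let $\phi^z$ be the virtual valuation of the law of $v$ given $q\ge z$. At $z=\bar q$ we condition on $q=\bar q$. Integrating $vf(v\mid q)-(1-F(v\mid q))$ over $q\ge z$ gives
$$\phi^z(v)=\mathbb E[\phi(v,q)\mid v,\ q\ge z]\ \ge\ \phi(v,z).\tag{1}$$

This function need not be monotone. Let $M_z(x,y)$ be its mean given $q\ge z$ and $v\in[x,y]$, with $M_z(x,x)=\phi^z(x)$. By the max–min formula for the slope of a greatest convex minorant (Barlow et al. 1972), its ironed version is
$$\bar\phi^z(v)=\max_{x\le v}\ \min_{y\ge v}M_z(x,y).\tag{2}$$

We use the following facts from Myerson (1981). The function $\bar\phi^z$ is non-decreasing. For every bounded non-decreasing $\alpha$,
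$$\mathbb E[\phi^z(v)\alpha(v)\mid q\ge z]\le\mathbb E[\bar\phi^z(v)\alpha(v)\mid q\ge z],\tag{3}$$
with equality if $\alpha$ is a function of $\bar\phi^z$.

**Definition 3 (Censored Score).** *The score of $\theta=(v,q)$ at level $z\ge0$ is*
$$\psi(\theta,z)=\begin{cases}\phi(v,q)&\text{if }q<z,\\ \bar\phi^z(v)&\text{if }q\ge z.\end{cases}$$

For $z\ge\bar q$ the score equals $\phi$.

**Lemma 1.** *The score is bounded, non-decreasing in $v$ and $q$, and continuous in $z$ at every $z\ne q$.*

*Proof.* The density is continuous and positive on a compact set. Hence $\phi$ is bounded, and $M_z(x,y)$ is jointly continuous for $z<\bar q$. Boundedness and continuity now follow from (1) and (2). Each branch is monotone, so it remains to compare the branches. For $q<z\le\bar q$, take $x=v$ in (2) and use (1):
$$\bar\phi^z(v)\ge\min_{y\ge v}M_z(v,y)\ge\phi(v,z)\ge\phi(v,q).\qquad\blacksquare$$

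Fix a buyer and what he observes. Let $A(\theta)$ and $P(\theta)$ be his expected allocation and payment when he reports $\theta$.

**Lemma 2.** *Suppose that IC and IR hold and that no report can give the buyer more than $z$ units.*

*(a) If $z<\bar q$, there is a non-decreasing $\alpha$ with values in $[0,z]$ such that $A(v,q)=\alpha(v)$ for almost every type with $q\ge z$, and $\mathbb E[P;\,q\ge z]\le\mathbb E[\phi^z\alpha;\,q\ge z]$.*

*(b) $\mathbb E[P(\theta)]\le\mathbb E[\psi(\theta,z)A(\theta)]$.*

*Proof.* Misreporting only $v$ never triggers a penalty. So, for each $q$, the truthful utility $U(v,q)$ is convex in $v$ with subgradient $A(v,q)$. The usual integration by parts gives
$$\mathbb E[P\mid q]=\mathbb E[\phi A\mid q]-U(0,q)\le\mathbb E[\phi A\mid q].\tag{4}$$

If $q\ge z$, every report $\hat\theta$ yields $vA(\hat\theta)-P(\hat\theta)$, which does not depend on $q$. By IC, $U(v,q)=U(v,z)$. Thus $A(v,q)=\alpha(v):=A(v,z)$ wherever $U(\cdot,z)$ is differentiable. Part (a) follows from (4) and (1). Part (b) follows from (a), (3), and (4) for $q<z$. $\blacksquare$

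Lemma 2 leads to two Bellman equations, both with value zero at $T+1$:
$$W_t(s)=\mathbb E\max_{a\in\mathcal A(\theta^t,s)}\Big\{\sum_i\psi_t(\theta_i,s)\,a_i+\delta W_{t+1}\Big(s-\sum_i a_i\Big)\Big\},\tag{5}$$
$$V^c_t(s)=\mathbb E\max_{a\in\mathcal A(\theta^t,s)}\Big\{\sum_i\psi_t(\theta_i,c)\,a_i+\delta V^c_{t+1}\Big(s-\sum_i a_i\Big)\Big\}.\tag{6}$$
The censoring level moves with the stock in (5) and is fixed in (6). For $c\ge\bar q$ we write $V_t$ for $V_t^c$. This is the expected value function of Jung et al.

All of these functions are non-negative and vanish at zero. They are continuous by backward induction, using Lemma 1, $\Pr(q_i=s)=0$, Berge's maximum theorem and bounded convergence. Hence the maxima exist.

Unlike $V_t$, the function $W_t$ can fail to be concave (see the end of the Appendix), so we work with global maximizers. In either program, let $a^*$ be the lexicographically largest maximizer, which is measurable by the measurable maximum theorem. Suppressing the other reports, set
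$$p_i^*(v,q)=v\,a_i^*(v,q)-\int_0^v a_i^*(u,q)\,du.$$

**Lemma 3.** *Let $z=s$ in (5), or $z=c\ge s$ in (6). Fix the other reports.*

*(a) The allocation $a_i^*$ is non-decreasing in $v$ and $q$, and depends on $q$ only through $q\wedge z$.*

*(b) We have $p_i^*\ge0$ and $\mathbb E[p_i^*]=\mathbb E[\phi(\theta_i)a_i^*]=\mathbb E[\psi(\theta_i,z)a_i^*]$.*

*Proof.* (a) The report enters the maximization only through its score and the cap $q\wedge s$. Both are determined by $(v,q\wedge z)$, and both are non-decreasing in the report.

Raise the report, so that the score changes from $\psi$ to $\psi'\ge\psi$ and the selected maximizer changes from $a$ to $a'$. Suppose that $a_i'<a_i$. Then both vectors are feasible in both problems. Adding the two optimality inequalities gives $(\psi'-\psi)(a_i'-a_i)\ge0$, so $\psi'=\psi$. Both vectors are therefore optimal in both problems. The lexicographic rule forces $a=a'$, a contradiction.

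(b) Monotonicity gives $p_i^*\ge0$. The first equality is the integration by parts in (4). On $q\ge z$, the allocation is a non-decreasing function of $v$ that depends only on $\bar\phi^z(v)$. So (1) and the equality case of (3) give the second equality. $\blacksquare$

The rule $(a^*,p^*)$ may fill orders only in part, so even a testable lie can go unnoticed. We add a rare audit.

**Definition 4 (Audited Mechanisms).** *Fix $\eta\in(0,1)$, and set every penalty to $K=NT\bar v\bar q/\eta$.*

- ***Public stock.*** *Each period is independently an audit period with probability $\eta/T$. In an audit period, one uniformly chosen buyer receives $\hat q\wedge s^t$ free of charge, and the others receive and pay nothing. Other periods use $(a^*,p^*)$ from (5).*
- ***Secret stock.*** *With probability $1-\eta$, use $(a^*,p^*)$ from (6) with $c=\bar Q$ throughout. Otherwise draw one of the $NT$ indices $(i,t)$ uniformly. That buyer, if he arrives, receives $\hat q\wedge\bar Q$ free of charge, and no other trade takes place.*

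**Theorem 1.** *In every market,*
$$\mathrm{Pub}(\bar Q)=W_1(\bar Q)\qquad\text{and}\qquad\mathrm{Sec}(\bar Q)=V_1^{\bar Q}(\bar Q).$$
*The audited mechanisms are IC and IR and earn at least $1-\eta$ times these values. In particular, $\mathrm{Sec}(\bar Q)=V_1(\bar Q)$ when $\bar Q\ge\bar q$.*

*Proof.* Put $z=s^t$ for a public stock and $z=\bar Q$ for a secret stock.

**Step 1: Upper bound.** By Lemma 2(b), any IC and IR mechanism earns at most $\mathbb E\sum_t\delta^{t-1}\sum_i\psi_t(\theta_i,z)a_i$. The profile $\theta^t$ is independent of the past. Backward induction therefore bounds this sum by the value of the corresponding Bellman equation.

**Step 2: Incentives.** Let a buyer of type $(v,q)$ report $(\hat v,\hat q)$. Outside audits, truthful reporting gives $u(v,q)=\int_0^v a_i^*(x,q)\,dx\ge0$. In an audit it also gives non-negative utility, so IR holds.

Suppose first that $\hat q\wedge z\le q$. The buyer is never over-allocated, and $\hat q\wedge z\le q\wedge z$. Outside audits, Lemma 3(a) gives
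$$v\,a_i^*(\hat v,\hat q)-p_i^*(\hat v,\hat q)\le u(v,\hat q)\le u(v,q).$$
If he is audited, he obtains $v(\hat q\wedge z)\le v(q\wedge z)$. The lie does not pay.

Suppose next that $\hat q\wedge z>q$. He is audited with probability at least $\eta/(NT)$ and is then fined. Since payments are non-negative, his expected utility is at most $\bar v\bar q-K\eta/(NT)=0$.

**Step 3: Revenue.** With probability at least $1-\eta$, independently of the types, there is no audit. On this event the expected revenue equals the Bellman value, by Lemma 3(b). Off this event the revenue is non-negative. Finally, let $\eta\to0$. $\blacksquare$

Thus, for $\bar Q\ge\bar q$, the value computed by Jung et al. is the right one for a seller who hides the stock. With a public stock, no change of mechanism recovers it in general.

**Theorem 2 (♣).** *Consider a stationary market with $g(N)>0$ in which $\phi(v,q)$ is strictly increasing in $q$ for each $v<\bar v$. Then $\mathrm{Pub}(\bar Q)<V_1(\bar Q)$ if and only if $\bar Q<(1+(T-1)N)\bar q$.*

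For example, the hypothesis on $\phi$ holds when $1-F(v\mid q)=(1-v)e^{-qv}$ on $[0,1]^2$.

## Approximation Guarantees

### Bounds on the Cost of Disclosure

We compare (5) with (6) by dividing the sales of one secret-stock seller among many public-stock sellers.

A *family* is a finite measure space of sellers $(\Omega,\mu)$ with stocks $s(\omega)$. Given $c$ and $\theta^t$, a *cover* of an allocation $a$ is a measurable choice $y(\omega)\in\mathcal A(\theta^t,s(\omega))$ such that, for every $i$,

- $\int y_i\,d\mu=a_i$, and
- $y_i(\omega)=0$ unless $\psi(\theta_i,s(\omega))=\psi(\theta_i,c)$.

**Lemma 4.** *Suppose that, for every $\theta^t$, each $a\in\mathcal A(\theta^t,r)$ has a cover whose leftover stocks $s'(\omega)$ satisfy $V^c_{t+1}(r-\sum_i a_i)\le\int W_{t+1}(s')\,d\mu$. Then $V^c_t(r)\le\int W_t(s)\,d\mu$.*

*Proof.* Fix $\theta^t$ and cover a maximizer of (6). For each seller, the maximum in (5) is at least the objective at $y(\omega)$. The integral of these objectives is at least the maximum in (6). Now take expectations over $\theta^t$. $\blacksquare$

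Each of the next three inequalities is proved by backward induction on $t$ using Lemma 4. All are trivial at $T+1$.

**Lemma 5.** *If $0\le r\le b\le c$ and $b>0$, then $V_t^c(r)\le W_t(b)+\frac rb\,W_t(c)$.*

*Proof.* Use mass $1$ of sellers with stock $b$ and mass $r/b$ with stock $c$. Given $a\in\mathcal A(\theta^t,r)$, put $x=\sum_{q_i<b}a_i$ and $x'=\sum_{q_i\ge b}a_i$.

Each seller in the first group gives $a_i$ to every buyer with $q_i<b$. For each remaining buyer, a separate part of the second group, of mass $a_i/(q_i\wedge c)\le a_i/b$, gives him $q_i\wedge c$. This is a cover, and it leaves mass at least $(r-x')/b$ of the second group untouched.

Let $r'=r-x-x'$ and $b'=b-x$. If $r'=0$, the required inequality holds because $W_{t+1}\ge0$. Otherwise $0<r'\le b'$, and $r-x'\le b$ implies $r'/b'\le(r-x')/b$. The induction hypothesis for $(r',b')$ completes the step. $\blacksquare$

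The second family is a continuum of sellers whose stocks remain uniformly distributed, whatever is requested.

**Lemma 6.** *Normalize $\bar q=1$. For every $r\ge0$,*
$$V_t(r)\le\int_0^1W_t(r+e)\,de.$$

*Proof.* Use mass $1$ of sellers with stocks uniform on $(r,r+1)$. Process the buyers of the period one at a time. Consider a buyer with demand $q$ and allocation $a\le q\wedge r$, where $r$ has already been reduced by the allocations of the earlier buyers. We serve him so that the stocks become uniform on $(r-a,r+1-a)$.

If $q\le r$, every seller gives $a$. If $q>r$, note that $q+a\le r+1$ and use the following rule.

| Current stock | Amount given | New stock |
|---|---|---|
| $(r,\ q]$ | $0$ | $(r,\ q]$ |
| $(q,\ q+a]$ | $q-r+a$ | $(r-a,\ r]$ |
| $(q+a,\ r+1)$ | $a$ | $(q,\ r+1-a)$ |

The new intervals tile $(r-a,r+1-a)$. The mean stock falls by $a$, so the total amount given is $a$. No seller gives more than $q$ or ends with a negative stock, because $a\le q\wedge r$.

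A seller who gives anything has current stock above $q$. Its stock at the start of the period was therefore above $q$, so its score for this buyer is $\phi$. After the last buyer we have a cover, and the induction hypothesis applies to the leftover stocks. $\blacksquare$

**Theorem 3.** *In every market:*

*(a) $\mathrm{Pub}(\bar Q)\ge\frac12\,\mathrm{Sec}(\bar Q)$.*

*(b) If $k=\bar Q/\bar q\ge2$, then $\mathrm{Pub}(\bar Q)\ge\big(1-\frac1{2k}\big)\,\mathrm{Sec}(\bar Q)$.*

*Proof.* (a) Take $r=b=c=\bar Q$ in Lemma 5 and use Theorem 1.

(b) Normalize $\bar q=1$. We start all sellers at stock $k$ and steer them into a mixture of the two previous families. Put
$$\beta=\frac1{2k-1},\qquad \ell(r)=\min\Big\{1,\frac{k-r}{k-1}\Big\}.$$
We claim that, for $r\in[0,k]$,
$$V_t(r)\le(1-\beta)\int_0^1W_t\big(r+e\ell(r)\big)\,de+\beta W_t(r)+\beta W_t(\max\{r,1\}).\tag{7}$$
The case $r=0$ is trivial. For $0<r\le1$, combine Lemma 6 with Lemma 5 for $b=r$ and $c=1$.

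For $r>1$, use the family on the right of (7). Each seller's stock is a function $\sigma_\omega(r)$. It is non-decreasing and 1-Lipschitz on $[0,k]$, since $k\ge2$. The total stock $\int\sigma_\omega(r)\,d\mu$ has slope $(1-\beta)+\beta=1$ on $(0,1)$. On $(1,k)$ its slope is
$$(1-\beta)\Big(1-\frac1{2(k-1)}\Big)+2\beta=1.$$

Given $a\in\mathcal A(\theta^t,r)$ with total $x>0$, set
$$y_i(\omega)=a_i\,\frac{\sigma_\omega(r)-\sigma_\omega(r-x)}x.$$
If $x=0$, set $y=0$. Then $0\le y_i\le a_i$ and $\int y_i\,d\mu=a_i$. All starting stocks exceed $1$, so all scores equal $\phi$, and $y$ is a cover. Its leftover stocks are $\sigma_\omega(r-x)$. Lemma 4 and induction prove (7).

At $r=k$, (7) reads $V_1(k)\le(1+\beta)W_1(k)$, and $1/(1+\beta)=1-1/(2k)$. $\blacksquare$

### Worst-Case Markets

Let $L(k)$ be the supremum of $1-\mathrm{Pub}(\bar Q)/\mathrm{Sec}(\bar Q)$ over markets with $\bar Q=k\bar q$. Let $L^{\rm st}(k)$ be the same supremum over stationary markets.

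**Theorem 4 (♣).**

*(a) For every real $k>1$, $L(k)\ge\dfrac1{k+1+\sqrt{k^2-1}}>\dfrac1{2k+1}$.*

*(b) $L^{\rm st}(1)=L(1)=1/2$.*

*(c) For every positive integer $k$, $L^{\rm st}(k)\ge1/(8k+7)$.*

The bounds on $L(k)$ are close even for small stocks.

| $k$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Lower bound (Theorem 4) | 50% | 21.1% | 9.17% | 4.77% |
| Upper bound (Theorem 3) | 50% | 25% | 10% | 5% |

The cost has an exact description when it is measured in units of the good. Suppose that a random amount $Z\ge0$, independent of the arrivals, is publicly added to the stock before the sale.

**Theorem 5 (♣).** *Fix $\bar Q\ge\bar q$. The inequality $\mathbb E[\mathrm{Pub}(\bar Q+Z)]\ge\mathrm{Sec}(\bar Q)$ holds in every market with maximal order $\bar q$ if and only if*
$$\Pr(Z\ge x\bar q)\ge1-x\qquad\text{for all }x\in(0,1).$$

## Conclusion

An over-allocation penalty verifies demand only up to the stock that the buyer thinks the seller might hold. In regular markets with unrestricted fines, this determines the optimal revenue: demands are censored at the current stock if it is public, and at the initial stock if it is secret. In the worst case, disclosure costs half of the revenue, and half of a maximal order on average is needed to offset it.

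We have not determined $L(k)$ exactly for $k>1$, nor the leading constant of $L^{\rm st}(k)$. The optimal mechanism under a fixed cap on fines also remains open.

## Appendix

### Proof of Theorem 2

Put $D_t=V_t-W_t$ and $b_t=(1+(T-t)N)\bar q$. Let $J(a)=\sum_i\phi(\theta_i)a_i+\delta V_{t+1}(s-\sum_i a_i)$, and let $a^*$ be the selected maximizer of (5). By Lemma 3(b),
$$D_t(s)=\mathbb E\big[\max_aJ(a)-J(a^*)\big]+\delta\,\mathbb E\,D_{t+1}\Big(s-\sum_i a_i^*\Big).$$
Hence $D_t\ge0$. Moreover, if $D_t(s)=0$, then almost surely $a^*$ maximizes $J$ and leads to a zero of $D_{t+1}$.

If $s\ge b_t$, every remaining period starts with at least $\bar q$ units, so $D_t(s)=0$. We prove by backward induction that $D_t>0$ on $(0,b_t)$.

**The last period.** Let $0<s<\bar q$. We have $\phi(0,q)<0<\phi(\bar v,q)$, and $\phi$ is continuous and strictly increasing in $q$ for $v<\bar v$. So there are open intervals $I\subset(0,\bar v)$ and $I_1,I_2\subset(s,\bar q)$ with $\phi<0$ on $I\times I_1$ and $\phi>0$ on $I\times I_2$.

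With positive probability, all buyers other than buyer 1 have negative virtual valuations. A maximizer of $J$ then gives buyer 1 nothing on $I\times I_1$ and $s$ on $I\times I_2$. But $a_1^*$ does not depend on his demand in this range. Thus $D_T(s)>0$.

**Earlier periods.** Let $t<T$. Let $\Lambda<\bar v$ be the expected maximum of $\phi_+=\max\{\phi,0\}$ over all buyers after period $t$. The function $V_{t+1}$ is non-decreasing. It is also $\Lambda$-Lipschitz, because a seller with less stock can follow the optimal policy for a larger stock until running out.

If $0<s<b_{t+1}$, consider the event that all current virtual valuations are negative. The unique maximizer of $J$ is then $a=0$.

If $b_{t+1}\le s<b_t$, consider the event that $n^t=N$, all virtual valuations exceed $\Lambda$, and $s-b_{t+1}<\sum_iq_i<s$. It has positive probability, since $\phi(\bar v,\cdot)=\bar v$ and $s-b_{t+1}<N\bar q$. On this event the unique maximizer fills every order.

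In both cases, with positive probability, the unique maximizer of $J$ leads into $(0,b_{t+1})$, where $D_{t+1}>0$. Hence $D_t(s)>0$. $\blacksquare$

### Construction of the Worst-Case Markets

We describe *ideal markets*, in which value is a function of demand, and then smooth them into markets.

**Lemma 7.** *Let $q^*$ be a random variable in $[0,\bar q]$, and let $h>0$ be continuous and non-increasing on $[0,\bar q]$. For integers $m\ge2$ there are continuous positive densities on $[0,m]\times[0,\bar q]$ that satisfy Assumption 1 and whose types can be coupled with $q^*$ so that, as $m\to\infty$,*
$$q\to q^*,\qquad v\to h(q^*),\qquad\phi_+(v,q)\to h(q^*)\qquad\text{in }L^1.$$

*Proof.* Give $q$ continuous positive densities whose laws converge weakly to that of $q^*$, and use the quantile coupling. Set
$$1-F(v\mid q)=(1-v/m)\exp\big(-(v/h(q))^m\big).$$
The conditional density is continuous and positive. Its hazard rate, $1/(m-v)+mv^{m-1}/h(q)^m$, is non-decreasing in $v$ and $q$. This gives Assumption 1.

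Since $h$ lies between two positive constants, we have, uniformly in $q$,
$$\mathbb E\big[|v-h(q)|\ \big|\ q\big]\to0,\qquad \mathbb E[\phi_+\mid q]=\max_pp\,(1-F(p\mid q))\to h(q).$$
Together with $\phi_+\le v$ and the continuity of $h$, this proves the claim. $\blacksquare$

Fix $\varepsilon\in(0,1/6)$, $M>1$, $\pi\in(0,1]$ and $\lambda\in\{0,1\}$, and put $z=1-3\varepsilon$. In our ideal markets $\bar q\ge1$, each $n^t$ is deterministic, and each buyer has a *weight* $w\ge0$. If $w>0$, then with probability $\pi$ he is a *probe*, with demand and value
$$q^*=1-2\varepsilon+\varepsilon\xi,\qquad h(q^*)=\lambda+\frac w\pi\cdot\frac{\min\{M,1/\xi\}}{1+\ln M},$$
where $\xi$ is uniform on $(0,1)$. In all other cases he is *ordinary*:

- If $\lambda=0$, an ordinary buyer has a fixed demand of at most $1/2$ and value $1$. If his demand is zero, he may have any value.
- If $\lambda=1$, an ordinary buyer has demand $1$ and value $1$.

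In each period, value must be non-increasing in demand. We extend $h$ continuously and monotonically and apply Lemma 7 with a common $m$. This preserves stationarity.

For a random variable $X\ge0$, let $\mathrm{Mon}(X)=\sup_pp\Pr(X\ge p)$. A probe's value above $\lambda$ has the standard truncated equal-revenue law. For $X=(h(q^*)-\lambda)\mathbf 1\{\text{probe}\}$, this gives
$$\mathbb E X=w,\qquad\mathrm{Mon}(X)=\frac w{1+\ln M}.$$
For large $M$, a probe is thus valuable only to a seller who can measure its demand.

Let $w_t$ be the total weight in period $t$. Let $d_t$ be the total demand in that period when all of its buyers are ordinary.

**Lemma 8.** *As $m\to\infty$ with the other parameters fixed, the smoothed markets satisfy the following.*

*(a) $V_1(s)$ is at least the expected discounted welfare of any fixed policy with stock $s$ in the ideal market, minus $o(1)$.*

*(b) Uniformly in $s$,*
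$$\mathrm{Pub}(s)\le B(s)+\frac{2\sum_tw_t}{1+\ln M}+o(1),$$
*where*
$$B(s)=\sup\Big\{\sum_t\delta^{t-1}\Big(x_t+w_t\mathbf 1\Big\{s-\sum_{j<t}x_j>z\Big\}\Big):\ 0\le x_t\le d_t,\ \sum_tx_t\le s\Big\}.$$

*Proof.* (a) Simulate the ideal types through the coupling. When the ideal policy allocates $a$, allocate $(a\wedge q)\mathbf 1\{\phi>0\}$. This is a feasible randomized policy. Its reward $\phi_+\cdot(a\wedge q)$ tends to $h(q^*)a$ in $L^1$.

(b) Fix an IC and IR mechanism and a buyer of weight $w$, and condition on the stock $s^t$. Put $Y=(v-\lambda)_+\mathbf 1\{q\ge z\}$. We claim that
$$\mathbb E P\le\lambda\,\mathbb E A+\mathbb E[(v-\lambda)A;\,q<z]+\mathbf 1\{s^t>z\}\,\mathbb E[Yq]+\mathrm{Mon}(Y).\tag{8}$$

IR gives $P\le vA$. This handles the types with $q<z$, and also the remaining types when $s^t>z$. If $s^t\le z$, Lemma 2(a) gives
$$\mathbb E[P-\lambda A;\,q\ge z]\le\mathbb E[(\phi^z-\lambda)\alpha;\,q\ge z].$$
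The function $\alpha$ is non-decreasing with values in $[0,1]$, so almost everywhere it is a mixture of threshold functions. The threshold $p$ contributes $(p-\lambda)\Pr(v\ge p,\,q\ge z)\le\mathrm{Mon}(Y)$. This proves (8).

Since $q^*$ stays away from $z$, Lemma 7 gives $Y\to X$ in $L^1$. As $q^*\le1$, it follows that $\mathbb E[Yq]\le w+o(1)$. A union bound and Markov's inequality give
$$\mathrm{Mon}(Y)\le2\,\mathrm{Mon}(X)+2\,\mathbb E|Y-X|.$$

Now average over $s^t$, and let $a$ be the buyer's realized allocation. Up to $o(1)$, the first two terms of (8) sum to $\mathbb E[a\wedge q^*;\ \text{ordinary}]$ if $\lambda=0$, and to $\mathbb E[a\wedge q^*]$ if $\lambda=1$. The errors are uniform over mechanisms and stocks, because $a\le q\le\bar q$.

Let $x_t$ be the sum of $a\wedge q^*$ over the ordinary buyers of period $t$ if $\lambda=0$, and over all of its buyers if $\lambda=1$. On every sample path, $x_t\le d_t$, $\sum_tx_t\le s$ and $s^t\le s-\sum_{j<t}x_j$. Summing (8) with discounting proves (b). $\blacksquare$

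### Proof of Theorem 4

In all three constructions $\bar Q\ge\bar q$, so $\mathrm{Sec}(\bar Q)=V_1(\bar Q)$.

**(a)** Take $\bar q=\delta=1$ and $\lambda=0$. Fix $y\in(0,1)$ and an integer $n\ge2$, and put $d=y/n$. The market has one buyer per period. It opens with ordinary buyers of total demand $k-1$, followed by $n$ rounds of two periods each.

The first buyer of a round has weight $d$. If he is not a probe, he has demand zero and the largest probe value. The second buyer is ordinary, with demand $d$.

Consider the policy that serves ordinary buyers until the first probe appears, gives that probe as much as possible, and stops. If no probe has appeared, round $j$ starts with stock $1-(j-1)d$. For $\pi<1/n$, the welfare is at least
$$(1-n\pi)(1-2\varepsilon)\Big[k-1+y+\sum_{j=1}^nd\big(1-(j-1)d\big)\Big]\ge(1-n\pi)(1-2\varepsilon)\Big(k-1+2y-\frac{y^2}2\Big).\tag{9}$$

To bound $B(k)$, let $\tau$ be the number of rounds that start with stock above $z$. If $\tau=0$, the objective is at most $k-1+y$. Otherwise the sales before round $\tau$ are at most $k-1+3\varepsilon$, later sales are at most $(n-\tau+1)d$, and the weights contribute $\tau d$. Hence
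$$B(k)\le k-1+y+y/n+3\varepsilon.\tag{10}$$

Apply Lemma 8 and let $m\to\infty$. Then let $M\to\infty$ and $\pi,\varepsilon\to0$, and finally $n\to\infty$. We obtain
$$1-L(k)\le\frac{k-1+y}{k-1+2y-y^2/2}.$$
Choose $y=1-b$, where $b=k-\sqrt{k^2-1}$. Then $k-1+y=\sqrt{k^2-1}$ and $y-y^2/2=(1-b^2)/2=b\sqrt{k^2-1}$. Therefore
$$L(k)\ge\frac b{1+b}=\frac1{k+1+\sqrt{k^2-1}}.$$

**(b)** Use the same construction with $k=1$, so that there is no opening phase. Merge each round into a single period. Its buyer has weight $d$ and, if he is not a probe, is ordinary with demand $d$.

This market is stationary. Value is non-increasing in demand provided that $dM\le\pi(1+\ln M)$. The estimates (9) and (10) hold by the same arguments. As $m\to\infty$, the upper limit of $\mathrm{Pub}/\mathrm{Sec}$ is therefore at most
$$\frac{1+1/n+3\varepsilon/y+2/(1+\ln M)}{(1-n\pi)(1-2\varepsilon)(2-y/2)}.$$
Choose $n$ and $M$ large, and then $\pi$ small. Next choose $y$ small, which ensures the monotonicity condition. Finally choose $\varepsilon$ much smaller than $y$. The ratio approaches $1/2$, and Theorem 3(a) gives the matching bound.

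**(c)** Take $T=2$, $\delta=1/2$, $\lambda=1$, $\bar Q=k+1/2$ and $\bar q=\bar Q/k$. Each period has $k$ buyers of weight $1/(2k)$, so $d_t=k$ and $w_t=1/2$. The market is stationary. Probes have smaller demands and larger values than ordinary buyers, as required.

Consider the policy that fills every order in period 1. In period 2 it gives half a unit to the first probe, or to buyer 1 if there is no probe. Its welfare is at least
$$(1-2\varepsilon)\Big(k+\frac12\Big)+\frac14\Big(1+\frac{1-k\pi}2\Big),$$
which tends to $k+7/8$ as $\varepsilon,\pi\to0$.

In $B(\bar Q)$, the first period's weight contributes $1/2$, and sales contribute $x_1+x_2/2\le(x_1+\bar Q)/2$. There are two cases.

- If $\bar Q-x_1\le z$, sales contribute at most $k+1/4$, and the second weight contributes nothing.
- Otherwise $x_1\le k-1/2+3\varepsilon$. Sales contribute at most $k+3\varepsilon/2$, and the second weight contributes $1/4$.

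Thus $B(\bar Q)\le k+3/4+3\varepsilon/2$. Applying Lemma 8 and taking limits as before gives
$$L^{\rm st}(k)\ge\frac{1/8}{k+7/8}=\frac1{8k+7}.\qquad\blacksquare$$

### Proof of Theorem 5

Normalize $\bar q=1$. The stated condition says that $Z$ stochastically dominates the uniform law on $[0,1]$. It is sufficient by Lemma 6, Theorem 1 and the monotonicity of $\mathrm{Pub}$.

For necessity, fix $x\in(0,1)$ and $0<\varepsilon<x/6$. Take $\delta=\pi=1$ and $\lambda=0$, with one buyer per period. Ordinary buyers of total demand $\bar Q-1+x$ arrive first, followed by one probe of weight $\varepsilon$. Serving the ordinary buyers and giving the remaining $1-x$ units to the probe shows that
$$\mathrm{Sec}(\bar Q)\ge\bar Q-1+x+\varepsilon(1-x)-o(1).$$

Suppose that the added amount is $\zeta<x-4\varepsilon$. To meet the probe with stock above $z$, the seller must sell less than $\bar Q-1+x-\varepsilon$ beforehand. Therefore, for every $\zeta\ge0$,
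$$B(\bar Q+\zeta)\le\bar Q-1+x+\varepsilon\mathbf 1\{\zeta\ge x-4\varepsilon\}.$$

If $Z$ offsets disclosure in every market, apply Lemma 8(b), let $m\to\infty$, and then let $M\to\infty$. This gives $\Pr(Z\ge x-4\varepsilon)\ge1-x$. Letting $\varepsilon\to0$ completes the proof. $\blacksquare$

**Remark (Failure of concavity).** Take a single period with one probe of weight $1$, and set $\bar q=\pi=1$ and $\lambda=0$. Lemma 8 gives $W_1(1-3\varepsilon)\le2/(1+\ln M)+o(1)$, whereas $W_1(1)=V_1(1)\ge1-2\varepsilon-o(1)$. Since $W_1(0)=0$, the function $W_1$ is not concave when $M$ and then $m$ are chosen large.
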